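# The Sharp Worst-Case Gain Exponent in Minimax Adaptive Control of Positive Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adaptive state feedback for a discrete-time positive linear system that is one of $M$ given plants, under the input constraint $|u|\le Ex$ and adversarial disturbances. Bencherki and Rantzer obtained a finite $\ell_1$-gain when a system of inequalities coupling the plants is feasible. We show that it suffices for each plant to be stabilizable by an admissible static gain. This condition is also necessary if the stage cost is strictly positive, and both statements extend to compact model sets.

We also determine the worst-case growth of the gain. Suppose the plants have uniformly comparable linear Lyapunov functions that contract by a factor $\alpha<1$ under the matched gain and grow by at most a factor $\beta$ under any mismatch. Put $a=(\alpha+\beta)/2$. The worst optimal gain over such model sets, in all dimensions, is $M^{1/2+\log_2a+o(1)}$ if $a\ge1$, and is bounded if $a<1$. Switching among the known-model optimal gains can require gain $a^{M-1}$. Our constants are dimension-free but large, and the controller is not claimed to be computationally efficient.

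## 1 Introduction

An adaptive controller must learn about its plant from the same trajectory that it is trying to keep small. With finitely many candidate plants, the classical approach is to design one controller per candidate and switch between them [7, 11]. Gain bounds for such schemes are developed in [2], and finite-time guarantees in [16, 17]. Testing a wrong controller is expensive. For example, the transient constant in [16], obtained under Gaussian noise and partial observation, is $\exp(O(M\log M))$. For unstructured uncertainty, a cost exponential in the dimension is unavoidable [4].

Minimax adaptive control treats the plant and the disturbance as the moves of an adversary [6, 18]. For quadratic costs, Rantzer solved the associated Bellman inequality for finite model sets under coupled Riccati-type conditions [13], and more recently for a class of single-input systems with known state matrix [15]. Ho found the exact minimax peak for a scalar plant with an unknown pole [9].

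For positive systems with linear costs, the known-model problem has a linear value function [8, 14]. Bencherki and Rantzer [1] formulated the adaptive version, and theirs is the closest earlier work. Their main result, [1, Theorem 3], certifies a certainty equivalence controller under inequalities indexed by triples of plants. It does not determine which model sets admit a finite gain, or how that gain must grow with $M$. We address both questions.

The input constraint shapes the answer. The controller cannot excite a channel by more than the mass currently available to it, so it may learn about part of the plant only after the state has reached that part.

### 1.1 Contributions

*(C1). No coupling conditions.* Every finite or compact set of individually stabilizable positive plants admits a finite $\ell_1$-gain. For strictly positive stage costs, the converse holds (Corollary 1). The inequalities of [1] can be infeasible for two stabilizable plants, whatever the gains and the disturbance penalty (Example 1).

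*(C2). A polynomial gain bound.* For $M$ plants with $m$ inputs and $a\ge1$, a deterministic controller has gain $O(\sqrt{\min\{m,M\}}\,M^\nu)$ for any $\nu>\log_2a$ (Theorem 1). No separation between the plants is assumed. Switching among the known-model optimal gains can require gain $a^{M-1}$ (Example 2).

*(C3). A matching lower bound.* In the worst case, no controller improves the exponent $\frac12+\log_2a$. For $a>1$ we also find the exponent when $m$ is any fixed positive power of $M$ (Theorem 2 and Corollary 2).

### 1.2 Organisation

Section 2 states the problem, and Section 3 describes the controller. Section 4 contains the main results and two examples, and Section 5 concludes. Appendix A proves the auxiliary lemmata, and Appendix B the main results.

### 1.3 Notation and Preliminaries

Inequalities and $|\cdot|$ act entrywise. We write $\|\cdot\|$ for the $\ell_1$-norm and its induced matrix norm, $\mathbf 1$ for the all-ones vector, and $\mathbf e_i$ for the unit vectors. For a probability vector $\omega$, we put $\omega(S)=\sum_{j\in S}\omega_j$.

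## 2 Problem formulation

### 2.1 Positive system class

Fix $E\in\mathbb R_+^{m\times n}$ with $m\ge 1$. As in [1, Section 5], consider
$$x_{t+1}=A_jx_t+B_ju_t+w_t,\qquad |u_t|\le Ex_t,\qquad x_0\in\mathbb R^n_+,$$
where $(A_j,B_j)$ is an unknown member of a model set $\mathcal M$. A disturbance is admissible if it keeps the state nonnegative. The stage cost is $s^\top x+r^\top u$. The following assumption from [1] is in force throughout.

**Assumption 1.** Every plant satisfies $A_j\ge|B_j|E$, and $s\ge E^\top|r|$.

The admissible inputs are exactly $u=\operatorname{diag}(\vartheta)Ex$ with $\vartheta\in[-1,1]^m$. We call $\vartheta$ the *relative input* and put $F_j(\vartheta)=A_j+B_j\operatorname{diag}(\vartheta)E$. Then
$$(1-\|\vartheta\|_\infty)A_j\le F_j(\vartheta)\le2A_j. \tag{2.1}$$
A plant is *stabilizable* if some $F_j(\vartheta)$ has spectral radius less than one.

**Definition 1.** Let $0\le\alpha<1$, $\beta\ge\alpha$ and $\kappa\ge1$. The set $\mathcal M$ has *type* $(\alpha,\beta,\kappa)$ if there are $\vartheta_i\in[-1,1]^m$ and vectors $\mathbf 1\le p_i\le\kappa\mathbf 1$ such that
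$$p_i^\top F_i(\vartheta_i)\le\alpha p_i^\top,\qquad p_k^\top F_j(\vartheta)\le\beta p_i^\top \tag{2.2}$$
for all plants $i,j,k$ and all $\vartheta\in[-1,1]^m$. We write $a=(\beta+\alpha)/2$ and $b=(\beta-\alpha)/2$.

Since $\beta$ may be large, every finite or compact set of stabilizable plants has a type (Appendix B.3). Averaging $F_j(\vartheta_j)$ and $F_j(-\vartheta_j)$ gives
$$p_j^\top A_j\le a\,p_j^\top. \tag{2.3}$$

### 2.2 The minimax dual control problem

**Problem 1.** For $\gamma\ge0$, determine
$$J_*(x_0)=\inf_{\text{policies}}\ \sup_{j,\,w,\,T}\ \sum_{t=0}^T\bigl(s^\top x_t+r^\top u_t-\gamma\|w_t\|\bigr).$$
Policies are deterministic causal state feedback laws with admissible inputs, and $w$ ranges over admissible disturbances.

The *optimal gain* $\gamma_*(\mathcal M)$ is the infimum of the $\gamma$ for which $J_*$ is finite on $\mathbb R^n_+$. The penalty in [1] is a vector. By monotonicity, the value is finite for some vector penalty exactly when $\gamma_*(\mathcal M)<\infty$.

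### 2.3 Connection to the existing sufficient condition

Theorem 3 of [1] assumes that there are admissible gains $K_k$, a penalty vector $\bar\gamma$ and vectors $0\le p_{ij}=p_{ji}\le\bar\gamma$ such that
$$p_{jk}^\top x\ge s^\top x+r^\top K_kx+p_{ij}^\top\max\{y_i,y_j\}-\tfrac12\bar\gamma^\top|y_i-y_j|, \tag{2.4}$$
where $y_i=(A_i+B_iK_k)x$. This is required for all $x\ge0$ and all triples except $i\ne j=k$. The conclusion is that applying the gain of the best-fitting plant gives a finite cost.

If $s>E^\top|r|$, the cases $i=j=k$ already force each plant to be stabilizable. Corollary 1 below shows that, with a different controller, none of the other cases is needed.

## 3 Reformulation via block residuals and history variables

Let $\mathcal M$ consist of $M$ plants and have type $(\alpha,\beta,\kappa)$ with $a\ge1$. Put $m_*=\min\{m,M\}$. Fix $\nu>\log_2a$ close enough to $\log_2a$ that
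$$\mu:=a2^{-\nu}\in(\alpha,1). \tag{3.1}$$

Following [1, 13], we let the adversary choose the next state. For a block of states $x_0,\dots,x_H$ and relative inputs $\theta_0,\dots,\theta_{H-1}$, the residual of plant $j$ is
$$e^{(j)}=\sum_{t<H}\|x_{t+1}-F_j(\theta_t)x_t\|.$$
The key step is that, in a single block, the controller either shrinks the state or discredits a corresponding share of the plants.

**Proposition 1.** *There are $H\ge1$ and $C_0\ge1$, depending only on $(\alpha,\beta,\kappa,\nu)$, with the following property. Put $Q=C_0\sqrt{m_*}$. For every nonzero $x_0\ge0$ and every positive probability vector $\omega$ on the plants, there is a causal rule for $\theta_0,\dots,\theta_{H-1}$ such that, for all $x_1,\dots,x_H\ge0$, the set $S=\{j:e^{(j)}\le\|x_0\|/Q\}$ is empty or satisfies*
$$\|x_H\|\le2^{-\nu-1}\,\omega(S)^{-\nu}\,\|x_0\|. \tag{3.2}$$

*Proof.* See Appendix B.1.

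**Algorithm 1.** Set $z_0^{(j)}=\|x_0\|$ for all $j$. In block $\ell=0,1,\dots$, put $X_\ell=\|x_{\ell H}\|$ and proceed as follows.

1. If $X_\ell>0$, run the rule of Proposition 1 with $\omega_j$ proportional to $(z_\ell^{(j)})^{-1/\nu}$. If $X_\ell=0$, apply $u=0$ for $H$ steps.
2. With $e_\ell^{(j)}$ the residuals of this block, set
$$z_{\ell+1}^{(j)}=\tfrac12z_\ell^{(j)}+\begin{cases}e_\ell^{(j)},&e_\ell^{(j)}>X_\ell/Q,\\0,&\text{otherwise.}\end{cases}$$

**Remark 1.** Discounted residuals are standard in supervisory control [11], as are dead zones in robust adaptive control [12]. Charging losses to a decrease in the total weight of the candidates is the idea behind weighted majority and related potential methods [3, 10].

## 4 Optimal growth of the gain

### 4.1 Upper bound

**Theorem 1.** *Let $\mathcal M$ consist of $M$ plants with $m$ inputs and have type $(\alpha,\beta,\kappa)$ with $a\ge1$. Let $\nu>\log_2a$. There are $C,c>0$ and $\lambda\in(0,1)$, depending only on $(\alpha,\beta,\kappa,\nu)$, and a policy such that, for every plant, every $x_0\ge0$ and every admissible $w$,*
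$$\|x_t\|\le C\sqrt{m_*}\,M^\nu\Bigl(\lambda^t\|x_0\|+\sum_{\tau<t}\lambda^{t-1-\tau}\hat w_\tau\Bigr), \tag{4.1}$$
*where $\hat w_\tau=\max\{0,\ \|w_\tau\|-c\|x_\tau\|/\sqrt{m_*}\}$. In particular, $J_*(x_0)\le\gamma\|x_0\|$ for*
$$\gamma=\frac{2C\|s\|_\infty}{1-\lambda}\sqrt{m_*}\,M^\nu.$$

*Proof.* See Appendix B.2.

The bound (4.1) ignores disturbances that are small relative to the state. An infinite model set can therefore be replaced by a finite net.

**Corollary 1.** *Let $\mathcal M$ be compact. If every plant is stabilizable, then $\gamma_*(\mathcal M)<\infty$. If $s>E^\top|r|$, the converse also holds.*

*Proof.* See Appendix B.3.

### 4.2 Lower bound and the exact exponent

For the rest of this section, take $s=\mathbf 1$ and $r=0$.

**Theorem 2.** *Let $0\le\alpha<1$ and $a=(\alpha+\beta)/2\ge1$. Let $k,T\ge1$ be integers, and let $h\le2^k$ be a power of two. There is a set $\mathcal M$ of type $(\alpha,\beta,1)$, with $2^k$ plants and $Th+k$ inputs, such that*
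$$\gamma_*(\mathcal M)\ge\frac{a^k}{1+b}\min\Bigl\{\sqrt h,\ \sum_{i<T}a^i\Bigr\}.$$

*Proof.* See Appendix B.4.

Fix a type. Let $\Gamma(M,m)$ be the supremum of $\gamma_*$ over model sets of that type with at most $M$ plants and at most $m$ inputs, with $n$ and $E$ arbitrary. Put $\Gamma(M)=\sup_m\Gamma(M,m)$.

**Corollary 2.** *If $a<1$, then $\Gamma(M)\le\kappa/(1-a)$. If $a\ge1$, then*
$$\lim_{M\to\infty}\frac{\log\Gamma(M)}{\log M}=\frac12+\log_2a.$$
*If $a>1$, then for every $q>0$,*
$$\lim_{M\to\infty}\frac{\log\Gamma(M,\lceil M^q\rceil)}{\log M}=\frac{\min\{q,1\}}2+\log_2a.$$

*Proof.* See Appendix B.5.

**Remark 2.** The two terms correspond to two phases in the lower bound. The adversary first conceals the plant using disturbances of relative size $M^{-1/2}$. It then reveals the plant one bit at a time, and the state grows on average by a factor $a$ for each of the $\log_2M$ bits.

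### 4.3 Comparison with certainty equivalence

**Example 1 (Infeasibility for two plants).** Let $|u_1|\le x_1$ and $|u_2|\le x_2$, where subscripts denote coordinates. For $j\in\{1,2\}$, take the nominal dynamics
$$\begin{aligned}x_1^+&=x_2+u_2+(2-j)x_3,&\qquad x_3^+&=x_1-u_1,\\ x_2^+&=x_1+u_1+(j-1)x_4,& x_4^+&=x_2-u_2.\end{aligned}$$
The matrices $F_1(1,-1)$ and $F_2(-1,1)$ are nilpotent, so Corollary 1 gives a finite gain.

Suppose (2.4) holds with $K_1=\operatorname{diag}(\sigma,\sigma')E$, where $\sigma,\sigma'\in[-1,1]$. Write $v=p_{11}$. The triple $(1,1,1)$ at $x=\mathbf e_1$ and $x=\mathbf e_3$ gives
$$v_1\ge1+(1-\sigma)v_3,\qquad v_3\ge1+v_1,$$
so $\sigma>0$. The two plants make the same prediction at $x=\mathbf e_1$. The triple $(1,2,1)$ therefore gives
$$(p_{12})_1\ge1+(1+\sigma)(p_{12})_2>(p_{12})_2.$$
By symmetry, $(p_{12})_2>(p_{12})_1$. Hence (2.4) is infeasible for all gains and all penalties.

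**Example 2 (Exponential cost of switching).** Let $a>1$, and let $h_1,\dots,h_M\in\{\pm1\}^M$ be the rows of a Hadamard matrix. Take $n=1$, $E=\mathbf 1$, $A_j=a$ and $B_j=-(b/M)h_j^\top$. This set has type $(\alpha,\beta,1)$, and the known-model optimal gains are $K_j=h_j$. For $i\ne j$ we have $B_jK_i=0$.

Consider any policy that always applies one of these gains. Feed it the states $x_0=0$ and $x_t=a^{t-1}N$ for $1\le t<M$. Some $K_j$ is not used at times $1,\dots,M-1$. Plant $j$ then generates these states, and also $x_M=a^{M-1}N$, from the single disturbance $w_0=N$.

Letting $N\to\infty$ shows that the policy needs $\gamma\ge a^{M-1}$. Theorem 1 gives a polynomial gain for the same set.

## 5 Conclusion and future directions

Under Assumption 1 and a strictly positive stage cost, individual stabilizability characterizes the compact model sets that admit a finite $\ell_1$-gain. For a fixed type with $a\ge1$, the worst-case gain for $M$ plants has exponent exactly $\frac12+\log_2a$. Two questions remain.

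1. Our constants are large. When (2.4) is feasible, it may certify a smaller gain for a particular instance. Can an efficient controller attain the exponent with moderate constants?
2. Can the factor $M^{o(1)}$ be replaced by a constant?

## Appendix A Auxiliary lemmata and their proofs

We work in the setting of Section 3. Fix a horizon $H$ and a state $x_0\ge0$ with $\|x_0\|=1$. Put $D=\beta\kappa>1$ and $G=D^H$. By (2.2), $\|F_j(\vartheta)\|\le D$.

For $\theta=(\theta_0,\dots,\theta_{H-1})\in\Theta:=([-1,1]^m)^H$, let $x^j_t(\theta)$ and $u^j_t(\theta)$ be the disturbance-free state and input of plant $j$. For any states $x_t$ observed under $\theta$, and for $t\le H$,
$$\|x_t^j(\theta)\|\le G,\qquad\|x_t-x^j_t(\theta)\|\le Ge^{(j)}. \tag{A.1}$$
Define pseudometrics on the plants by
$$d_t(j,k;\theta)=\max_{\tau\le t}\|x_\tau^j(\theta)-x_\tau^k(\theta)\|,\qquad d_t(j,k)=\max_{\theta\in\Theta}d_t(j,k;\theta).$$
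We write $\partial_\sigma$ for the derivative with respect to $\theta$ in direction $\sigma$.

### A.1 Probing

**Lemma 1.**

*(i) Let $\psi$ be affine in each $\theta_t$ separately, with $\|\psi\|\le K$ on $\Theta$. If $\|\sigma\|_\infty\le1$, then $\partial_\sigma\psi$ is affine in each $\theta_t$ and bounded by $HK$. In particular,*
$$\|x^j_t(\theta)-x^j_t(\theta')\|\le HG\|\theta-\theta'\|_\infty. \tag{A.2}$$

*(ii) Let $\|\theta^*\|_\infty\le1-\varepsilon$ with $\varepsilon>0$. For each plant $j$ and each $\theta\in\Theta$, there is $\sigma$ with $\|\sigma\|_\infty\le2(2/\varepsilon)^H$ such that, for all $t<H$,*
$$(x^j_t,u^j_t)(\theta)=(x^j_t,u^j_t)(\theta^*)+\partial_\sigma(x^j_t,u^j_t)(\theta^*).$$

*Proof.* (i) The derivative is the sum over $t$ of half the difference between the values of $\psi$ at $\theta_t=\sigma_t$ and at $\theta_t=-\sigma_t$.

(ii) Write $(x,u)$ and $(x^*,u^*)$ for the two trajectories. By (2.1), $0\le x_t\le(2/\varepsilon)^tx_t^*$. We can therefore choose $\sigma_t$, within the stated bound, such that
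$$\operatorname{diag}(\sigma_t)Ex_t^*=\operatorname{diag}(\theta_t-\theta_t^*)Ex_t.$$
Then
$$\begin{aligned}u_t-u_t^*&=\operatorname{diag}(\theta_t^*)E(x_t-x_t^*)+\operatorname{diag}(\sigma_t)Ex_t^*,\\ x_{t+1}-x_{t+1}^*&=A_j(x_t-x_t^*)+B_j(u_t-u_t^*).\end{aligned}$$
The directional derivatives satisfy the same recursion, with the same zero initial condition. ∎

By (ii), a difference between two plants under any input is already visible near every interior input. The next lemma finds one small perturbation that exposes most such differences at once.

**Lemma 2.** *Let $\delta,\varepsilon,\eta\in(0,1)$. There is $c_0>0$, depending only on $\delta,\varepsilon,\eta,H,D$, with the following property. Consider a list of at most $L$ tests $(j,k,t,\theta^*)$, each with $d_t(j,k)>\delta$ and $\|\theta^*\|_\infty\le1-\varepsilon$. There is a single $\zeta$ with $\|\zeta\|_\infty\le\varepsilon$ such that all but at most $\eta L$ tests satisfy*
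$$d_t(j,k;\theta^*+\zeta)\ge c_0/\sqrt{L_*},\qquad L_*:=\min\{L,mH\}.$$

*Proof. Step 1: a scalar function for each test.* Put
$$\Delta_\tau=x^j_\tau-x^k_\tau,\qquad\Psi_\tau=(A_j-A_k)x^j_\tau+(B_j-B_k)u^j_\tau.$$
Since $\Delta_{\tau+1}=F_k(\theta_\tau)\Delta_\tau+\Psi_\tau$ and $\Delta_0=0$,
$$\frac{d_t(j,k;\theta)}{HG}\le\max_{\tau<t}\|\Psi_\tau(\theta)\|\le2D\,d_t(j,k;\theta). \tag{A.3}$$
Hence there are $\tau<t$ and $y\in\{\pm1\}^n$ such that $\varphi=y^\top\Psi_\tau$ exceeds $\delta/(HG)$ somewhere on $\Theta$.

Let $g=\nabla\varphi(\theta^*)$. Since $\varphi$ is linear in $(x^j_\tau,u^j_\tau)$, Lemma 1(ii) gives
$$\max\{|\varphi(\theta^*)|,\|g\|\}\ge\delta_1:=\frac{\delta(\varepsilon/2)^H}{3HG}.$$
Put $\varrho=\min\{\varepsilon,\delta_1/(8GH^2)\}$. We have $|\varphi|\le2G$ on $\Theta$. Applying Lemma 1(i) once and then twice gives, for $\|\zeta\|_\infty\le\varrho$,
$$|\varphi(\theta^*+\zeta)-\varphi(\theta^*)|\le\delta_1/4,\qquad\|\nabla\varphi(\theta^*+\zeta)-g\|\le\delta_1/4. \tag{A.4}$$
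If $|\varphi(\theta^*)|\ge\delta_1$, then $|\varphi(\theta^*+\zeta)|\ge\delta_1/2$ for all such $\zeta$. It remains to treat the tests with $\|g\|\ge\delta_1$. For each of them, choose $\sigma\in\{\pm1\}^{mH}$ with $g^\top\sigma=\|g\|$.

*Step 2: a common random perturbation.* If $L\le mH$, pad the list of these sign vectors to $\sigma^1,\dots,\sigma^L$, and put $Y=L^{-1/2}\sum_l\xi_l\sigma^l$ with independent standard normal $\xi_l$. If $L>mH$, let $Y$ be standard normal in $\mathbb R^{mH}$.

In both cases, for each test we can write
$$Y=Y'+\xi\sigma/\sqrt{L_*},$$
where $\xi$ is standard normal and independent of $Y'$, and $\mathbb E(Y_i')^2\le1$. Put $K=\sqrt{6/\eta}$ and $\zeta=\varrho\operatorname{sat}(Y/(2K))$, where $\operatorname{sat}$ clips each coordinate to $[-1,1]$.

*Step 3: anticoncentration.* Fix a test. By the inequalities of Chebyshev and Markov, with probability at least $1-2/K^2$,
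$$\sum_{i:\,|Y'_i|<K}|g_i|\ge\|g\|/2.$$
Condition on such a $Y'$. For $|\xi|\le K$, no coordinate in this sum is clipped. By (A.4), the continuous, piecewise smooth function $\xi\mapsto\varphi(\theta^*+\zeta)$ has derivative on $[-K,K]$ at least
$$\frac{\varrho}{2K\sqrt{L_*}}\Bigl(\frac{\|g\|}2-\frac{\delta_1}4\Bigr)\ge\frac{c_1}{\sqrt{L_*}},\qquad c_1:=\frac{\varrho\delta_1}{8K}.$$
Within $[-K,K]$, its absolute value is therefore below $\eta c_1/(4\sqrt{L_*})$ only on an interval of length at most $\eta/2$.

The total probability of falling below this level is at most $2/K^2+1/K^2+\eta/2=\eta$. Some realization of $\zeta$ thus fails for at most $\eta L$ tests. By (A.3), we may take $c_0=\min\{\delta_1/2,\eta c_1/4\}/(2D)$. ∎

### A.2 Hedging on a tree

Let $\mathcal C$ be a nonempty set of plants with successively finer partitions at depths $0,\dots,H$, the first being $\{\mathcal C\}$. The cells, tagged by depth, form a tree. Write $[c]_t$ for the node at depth $t$ containing $c$.

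A *schedule* $I$ assigns to each node $v$ a label $I(v)\in v\cup\{0\}$. We require that if $I(v)=i\ne0$, then the child of $v$ containing $i$ also has label $i$. Label $i$ will mean applying $\vartheta_i$, and label $0$ will mean applying $\vartheta_0:=0$.

The edge from $v$ to a child $v'$ has multiplier $a$ if $I(v)=0$, multiplier $\alpha$ if $I(v)\in v'$, and multiplier $\beta$ otherwise. Let $\Pi_I(c)$ be the product of the multipliers on the path to $[c]_H$.

**Lemma 3.** *If $\pi_c>0$ and $\sum_c\pi_c\le1$, there is a random schedule with $\mathbb E\,\Pi_I(c)\le\mu^H\pi_c^{-\nu}$ for all $c\in\mathcal C$.*

*Proof.* By the minimax theorem for finite games, it suffices to find, for each probability vector $\varpi$, a schedule with $\sum_cf_c\Pi_I(c)\le\mu^H$, where $f_c=\varpi_c\pi_c^\nu$.

Let $U(v)$ be the minimum of the corresponding weighted sum over schedules on the subtree rooted at $v$. Let $V(v)\ge U(v)$ be the minimum subject to $I(v)\ne0$. At a leaf, both equal $\sum_{c\in v}f_c$. For any ordering $v_1,v_2,\dots$ of the children of $v$,
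$$U(v)\le a\sum_lU(v_l),\qquad V(v)\le\alpha V(v_1)+\beta\sum_{l>1}U(v_l).$$

Put $q=1+\nu$, $\chi=(a-\mu)/b\in(0,1)$ and $P=(1-\chi)U+\chi V\ge U$. By (3.1),
$$(1-\chi)a+\chi\alpha=\mu,\qquad(1-\chi)a+\chi\beta=\mu(2^q-1).$$
Using $\alpha\le\mu$, we obtain
$$\begin{aligned}P(v)&\le\mu U(v_1)+\chi\alpha\bigl(V(v_1)-U(v_1)\bigr)+\mu(2^q-1)\sum_{l>1}U(v_l)\\&\le\mu\Bigl(P(v_1)+(2^q-1)\sum_{l>1}P(v_l)\Bigr).\end{aligned}$$

Choose $v_1$ to maximize $P$. For $y\ge y'\ge0$, convexity gives $(y+y')^q\ge y^q+(2^q-1)(y')^q$. Applying this repeatedly yields
$$P(v)^{1/q}\le\mu^{1/q}\sum_lP(v_l)^{1/q}.$$
At the root, therefore,
$$U\le P\le\mu^H\Bigl(\sum_c\varpi_c^{1/q}\pi_c^{\nu/q}\Bigr)^q\le\mu^H,$$
by Hölder's inequality. ∎

### A.3 Control of a bounded number of plants

**Lemma 4.** *For each integer $R\ge1$ there are $\varepsilon,\delta_0\in(0,1)$, depending only on $\alpha,\beta,\kappa,\nu,H,R$, with the following property. Let $1\le|\mathcal C|\le R$, $\pi_c>0$ and $\sum_c\pi_c\le1$. Then there are sequences $\theta^c\in\Theta$ with $\|\theta^c\|_\infty\le1-\varepsilon$ such that, for all $c,c'\in\mathcal C$:*

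*(i) $\|x_H^c(\theta^c)\|\le2\kappa\mu^H\pi_c^{-\nu}$;*

*(ii) if $t<H$ and $d_t(c,c';\theta^c)<\delta_0$, then $\theta_t^c=\theta_t^{c'}$.*

*Proof.* The constants in $O(\cdot)$ depend only on $\beta,\kappa,H$. We choose $\varepsilon<1/2$ in Step 4.

*Step 1: the tree.* There are at most $HR^2$ numbers $d_t(c,c')$ with $1\le t\le H$. Hence, for some $\rho=2^{-l}\varepsilon$ with $1\le l\le HR^2+1$, none of them lies in $(\rho,2\rho]$. By the triangle inequality, $d_t\le\rho$ is then an equivalence relation on $\mathcal C$ for each $t$. These relations define a tree. Let $I$ be the random schedule of Lemma 3.

*Step 2: following a schedule.* Put $\theta_t^{I,c}=\vartheta_{I([c]_t)}$ and $y_t^{I,c}=x_t^c(\theta^{I,c})$. Fix $I$ and $c$, and drop the superscripts. Define
$$\Phi_t=\begin{cases}p_i^\top y_t,&I([c]_t)=i\ne0,\\ \max_{j\in[c]_t}p_j^\top y_t,&I([c]_t)=0.\end{cases}$$
Every $j\in[c]_{t+1}$ satisfies $\|y_{t+1}-F_j(\theta_t)y_t\|\le(1+D)\rho$. Also, $\Phi_{t+1}=p_j^\top y_{t+1}$ for some such $j$. There are three cases.

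- If $I([c]_t)=0$, then (2.3) gives $\Phi_{t+1}\le a\Phi_t+O(\rho)$.
- If $I([c]_t)\in[c]_{t+1}$, the label persists, and (2.2) gives $\Phi_{t+1}\le\alpha\Phi_t+O(\rho)$.
- Otherwise, (2.2) gives $\Phi_{t+1}\le\beta\Phi_t$.

Since $\Phi_0\le\kappa$, we get $\|y_H^{I,c}\|\le\kappa\Pi_I(c)+O(\rho)$. The means $\bar y_t^c=\mathbb E\,y_t^{I,c}$ thus satisfy
$$\|\bar y^c_H\|\le\kappa\mu^H\pi_c^{-\nu}+O(\rho).$$

*Step 3: removing the randomness.* We use the averaging argument familiar from Markov decision processes [5]. For each node $v$ at depth $t<H$, fix a representative $k\in v$. Since $Ey_t^{I,k}\ge0$, there is $\bar\vartheta_v\in[-1,1]^m$ with
$$\operatorname{diag}(\bar\vartheta_v)E\bar y_t^k=\mathbb E\bigl[\operatorname{diag}(\vartheta_{I(v)})Ey_t^{I,k}\bigr].$$
For $c\in v$, the sequences $\theta^{I,c}$ and $\theta^{I,k}$ agree through time $t$. Therefore $\|y_t^{I,c}-y_t^{I,k}\|\le\rho$. Moreover,
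$$F_c(\bar\vartheta_v)\bar y_t^k=\mathbb E\bigl[F_c(\vartheta_{I(v)})y_t^{I,k}\bigr].$$
It follows that $\|\bar y_{t+1}^c-F_c(\bar\vartheta_v)\bar y_t^c\|\le2D\rho$. With $\bar\theta_t^c:=\bar\vartheta_{[c]_t}$, we obtain
$$\|x_H^c(\bar\theta^c)\|\le\kappa\mu^H\pi_c^{-\nu}+O(\varepsilon).$$

*Step 4: separating the branches.* Apply Lemma 2 to all tests $(c,c',t,(1-2\varepsilon)\bar\theta^c)$ with $[c]_t\ne[c']_t$. Use $L=HR^2$, $\eta=1/(2L)$ and $\delta=2^{-L-1}\varepsilon$. Since $\eta L<1$, no test fails.

Put $\theta^c=(1-2\varepsilon)\bar\theta^c+\zeta$ and $\delta_0=\min\{1/2,c_0/\sqrt L\}$. If $d_t(c,c';\theta^c)<\delta_0$, then $[c]_t=[c']_t$, which proves (ii).

By (A.2), replacing $\bar\theta^c$ by $\theta^c$ changes the final state by $O(\varepsilon)$. Choose $\varepsilon$ so that the total error is at most $\kappa\mu^H$. Since $\pi_c\le1$, (i) follows. ∎

## Appendix B Proofs of main results

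### B.1 Proof of Proposition 1

By homogeneity, assume $\|x_0\|=1$. Choose $H$, and then $\eta\in(0,1)$, such that
$$3\kappa2^\nu\mu^H\le2^{-\nu-1},\qquad2G\eta^\nu\le2^{-\nu-1}. \tag{B.1}$$
Put $R=\lceil2/\eta\rceil$, take $\varepsilon$ and $\delta_0$ from Lemma 4, and set $\delta=\min\{\delta_0/8,\kappa\mu^H/4\}$. All these constants depend only on $(\alpha,\beta,\kappa,\nu)$.

*Step 1: representatives.* Let $\mathcal B_j=\{k:d_H(j,k)\le\delta\}$. Call $j$ *heavy* if $\omega(\mathcal B_j)\ge\eta/2$. Go through the heavy plants in order of decreasing $\omega(\mathcal B_j)$, keeping a plant if its ball is disjoint from those already kept.

Let $\mathcal C$ be the set kept, and put $\pi_c=\omega(\mathcal B_c)$. Then $|\mathcal C|\le R$ and $\sum_c\pi_c\le1$. For every heavy $j$ there is $c\in\mathcal C$ with
$$d_H(j,c)\le2\delta,\qquad\pi_c\ge\omega(\mathcal B_j). \tag{B.2}$$
If no plant is heavy, take $\mathcal C=\{1\}$ and $\pi_1=1$. Let $\theta^c$ be the sequences of Lemma 4.

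*Step 2: a short list of pairs.* Call a pair $(j,k)$ *far* if $d_H(j,k)>\delta$. Call a set $S'$ *scattered* if $\omega(S')\ge\eta$ and $\omega(\mathcal B_j)<\omega(S')/2$ for all $j\in S'$. For such a set, the far pairs in $S'\times S'$ have $\omega\otimes\omega$-measure at least $\eta^2/2$.

Draw $L=\lceil8M/\eta^4\rceil$ independent pairs from $\omega\otimes\omega$. By Hoeffding's inequality, a given scattered set contains fewer than $\eta^2L/4$ far sampled pairs with probability at most $\exp(-L\eta^4/8)<2^{-M}$. There are at most $2^M$ sets. We can therefore fix a list in which every scattered set contains at least $\eta^2L/4$ far pairs, counted with multiplicity.

*Step 3: probing.* Form the tests $(j,k,H,\theta^c)$ for all far pairs in the list and all $c\in\mathcal C$. There are at most $LR$ tests. Apply Lemma 2 with failure fraction $\eta^2/(8R)$ and radius $\min\{\varepsilon,\delta/(2HG)\}$. This gives a perturbation $\zeta$ for which at most $\eta^2L/8$ tests fail.

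Hence, for every scattered $S'$ and every $c\in\mathcal C$, some $j,k\in S'$ satisfy
$$d_H(j,k;\theta^c+\zeta)\ge\frac{c_0}{\sqrt{\min\{LR,mH\}}}>\frac{2G}Q. \tag{B.3}$$
The last inequality holds for $Q=C_0\sqrt{m_*}$ with $C_0$ large enough, since $L\le9M/\eta^4$. We also require $C_0\ge G/\delta$.

*Step 4: the rule.* Call $c\in\mathcal C$ *available* at time $t$ if the applied inputs satisfy $\theta_\tau=\theta_\tau^c+\zeta_\tau$ for all $\tau<t$. At time $t$, choose an available $c$ minimizing
$$\operatorname{err}_t(c)=\max_{\tau\le t}\|x_\tau-x_\tau^c(\theta^c)\|,$$
and apply $\theta_t=\theta_t^c+\zeta_t$. The chosen plant remains available at time $t+1$. The rule is thus well defined, and the complete sequence $\theta$ equals $\theta^c+\zeta$ for some $c$.

*Step 5: verification.* Let $S$ be nonempty. If $\omega(S)<\eta$, then (A.1) gives $\|x_H\|\le2G$, and (3.2) follows from (B.1).

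Suppose $\omega(S)\ge\eta$. By (A.1), all $j,k\in S$ satisfy $d_H(j,k;\theta)\le2G/Q$. By (B.3), $S$ is not scattered. Hence some $j\in S$ has $\omega(\mathcal B_j)\ge\omega(S)/2$. This $j$ is heavy. Let $c^*$ be its representative in (B.2).

Whenever $c^*$ is available at time $t$, (A.1), (B.2) and (A.2) give
$$\operatorname{err}_t(c^*)\le G/Q+2\delta+HG\|\zeta\|_\infty<4\delta. \tag{B.4}$$
If $t<H$, the plant $c$ chosen at that time also has $\operatorname{err}_t(c)<4\delta$. Both plants are available, so $\theta^c$ and $\theta^{c^*}$ agree before time $t$. Thus
$$d_t(c^*,c;\theta^{c^*})<8\delta\le\delta_0.$$
By Lemma 4(ii), $\theta^c_t=\theta^{c^*}_t$, so $c^*$ is available at time $t+1$.

By induction, (B.4) holds at $t=H$. Lemma 4(i) now gives
$$\|x_H\|\le2\kappa\mu^H\pi_{c^*}^{-\nu}+4\delta\le3\kappa\mu^H\bigl(\omega(S)/2\bigr)^{-\nu}.$$
Together with (B.1), this proves (3.2). ∎

### B.2 Proof of Theorem 1

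Decreasing $\nu$ strengthens the claim, so we may assume (3.1). We use Algorithm 1.

Let $S_\ell=\{j:e_\ell^{(j)}\le X_\ell/Q\}$. For every $j$ and every $t$ with $\ell H\le t\le(\ell+1)H$,
$$\|x_t\|\le G\bigl(X_\ell+e_\ell^{(j)}\bigr). \tag{B.5}$$
If $z_\ell^{(j)}=0$, then $x_0=0$ and $j$ belongs to $S_0,\dots,S_{\ell-1}$. By (B.5) and induction, $X_\ell=0$. The weights in the algorithm are therefore well defined.

*Step 1: a bounded potential.* Put
$$W_\ell^{(j)}=\bigl(X_\ell/z_\ell^{(j)}\bigr)^{1/\nu},\qquad W_\ell=\sum_jW_\ell^{(j)},$$
with value zero when $X_\ell=0$. If $X_\ell>0$, the weights used in block $\ell$ are $\omega_j=W_\ell^{(j)}/W_\ell$. If also $S_\ell\ne\emptyset$, Proposition 1 gives
$$\sum_{j\in S_\ell}W_{\ell+1}^{(j)}=\Bigl(\frac{2X_{\ell+1}}{X_\ell}\Bigr)^{1/\nu}\omega(S_\ell)W_\ell\le\frac{W_\ell}2.$$
If $X_\ell=0$ or $S_\ell=\emptyset$, this sum is zero.

For $j\notin S_\ell$, (B.5) gives $X_{\ell+1}\le2GQe_\ell^{(j)}\le2GQz_{\ell+1}^{(j)}$. Therefore
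$$W_{\ell+1}\le\tfrac12W_\ell+M(2GQ)^{1/\nu}.$$
Since $W_0\le M$, we have $W_\ell\le2M(2GQ)^{1/\nu}$ for all $\ell$. In particular,
$$X_\ell\le2GQ(2M)^\nu z_\ell^{(j)}\qquad\text{for all }j,\ell. \tag{B.6}$$

*Step 2: the history of the true plant.* Let $j$ be the true plant, and take $c=1/(4HGC_0)$. Let $\hat e_\ell$ be the sum of $\hat w_t$ over block $\ell$. By (B.5),
$$e_\ell^{(j)}\le\hat e_\ell+\frac{X_\ell+e_\ell^{(j)}}{4Q}.$$
If $j\notin S_\ell$, the last term is at most $e_\ell^{(j)}/2$, so $e_\ell^{(j)}\le2\hat e_\ell$. In all cases, $z_{\ell+1}^{(j)}\le z_\ell^{(j)}/2+2\hat e_\ell$. Hence
$$z_\ell^{(j)}\le2^{-\ell}\|x_0\|+2\sum_{i<\ell}2^{-(\ell-1-i)}\hat e_i. \tag{B.7}$$

*Step 3: conclusion.* We have $\|x_{t+1}\|\le2D\|x_t\|+\hat w_t$. For $\ell H\le t<(\ell+1)H$, this gives
$$\|x_t\|\le(2D)^H\Bigl(X_\ell+\sum_{\ell H\le\tau<t}\hat w_\tau\Bigr).$$
Combining this with (B.6) and (B.7) proves (4.1) with $\lambda=2^{-1/H}$.

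Finally, $s^\top x+r^\top u\le2\|s\|_\infty\|x\|$ by Assumption 1, and $\hat w_t\le\|w_t\|$. Summing (4.1) over $t\le T$ gives the bound on $J_*$. ∎

### B.3 Proof of Corollary 1

*Sufficiency.* For a stabilizable plant, let $F$ be a stable closed-loop matrix and put $p=(I-F^\top)^{-1}\mathbf 1\ge\mathbf 1$. With the relative input fixed, stability persists and $p$ stays bounded in a neighbourhood of that plant.

By compactness, we can choose such vectors for all plants with $p\le\kappa\mathbf 1$. Then $F^\top p=p-\mathbf 1\le(1-1/\kappa)p$. By (2.1), $\mathcal M$ has type $(1-1/\kappa,\beta,\kappa)$ with $\beta=\max\{2,\ 2\kappa\max_{\mathcal M}\|A\|\}$. In particular, $a\ge1$.

Fix $\nu>\log_2a$ and take $c$ from Theorem 1. This constant does not depend on the number of plants. Choose a finite $\mathcal M_0\subseteq\mathcal M$ such that every $(A,B)\in\mathcal M$ has some $(A_j,B_j)\in\mathcal M_0$ with
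$$\|A-A_j\|+\bigl\||B-B_j|E\bigr\|\le c/\sqrt m.$$
A trajectory of $(A,B)$ with disturbance $w$ is a trajectory of $(A_j,B_j)$ with a disturbance $w'$ satisfying $\|w_t'\|\le\|w_t\|+c\|x_t\|/\sqrt m$. Thus $\hat w'_t\le\|w_t\|$, and the policy of Theorem 1 for $\mathcal M_0$ has finite gain on $\mathcal M$.

*Necessity.* Fix a plant $(A,B)$ and let $w=0$. By dynamic programming, as in [14], the optimal $N$-step cost is $v_N^\top x_0$, where
$$v_0=0,\qquad v_{N+1}=s+A^\top v_N-E^\top|r+B^\top v_N|.$$
This sequence is nondecreasing, and it is bounded if $J_*$ is finite. Let $v$ be its limit and put $\vartheta=-\operatorname{sign}(r+B^\top v)$. Then
$$v-F(\vartheta)^\top v\ge s-E^\top|r|>0.$$
Hence $v>0$, and the nonnegative matrix $F(\vartheta)$ has spectral radius less than one. ∎

### B.4 Proof of Theorem 2

*The plants.* Index the plants by $\sigma\in\{\pm1\}^k$. For the $h$ subsets $I\subseteq\{1,\dots,\log_2h\}$, put $\chi_I(\sigma)=\prod_{l\in I}\sigma_l$. The state has coordinates $x^{(0)},\dots,x^{(T+k)}$. The nominal dynamics are $x_+^{(0)}=0$ and
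$$\begin{aligned}x_+^{(i+1)}&=ax^{(i)}+\frac bh\sum_I\chi_I(\sigma)u^{(i,I)},&&|u^{(i,I)}|\le x^{(i)},&&0\le i<T,\\ x_+^{(T+l)}&=ax^{(T+l-1)}+b\sigma_lu^{(l)},&&|u^{(l)}|\le x^{(T+l-1)},&&1\le l\le k.\end{aligned}$$
Assumption 1 holds because $b\le a$. Every closed-loop column sum is at most $a+b=\beta$. The relative inputs $-\chi_I(\sigma)$ and $-\sigma_l$ make all column sums at most $a-b=\alpha$. The set therefore has type $(\alpha,\beta,1)$.

*The adversary.* Fix a policy and draw $\sigma$ uniformly. Take $x_0=0$ and $w_0=N\mathbf e_0$. At times $1,\dots,T$, let $w_t=-B_\sigma u_t$. This is admissible and gives $x_{i+1}=Na^i\mathbf e_i$ for $0\le i\le T$.

The inputs during this phase do not depend on $\sigma$. Since the $\chi_I$ are orthonormal,
$$\mathbb E\|w_{i+1}\|\le\frac bh\Bigl(\sum_I\bigl(u_{i+1}^{(i,I)}\bigr)^2\Bigr)^{1/2}\le\frac{bNa^i}{\sqrt h},\qquad0\le i<T.$$

From time $T+1$ on, take $w=0$. The state and input at time $T+l$ depend only on $\sigma_1,\dots,\sigma_{l-1}$. Therefore $\mathbb E\|x_{T+l+1}\|=Na^{T+l}$ for $1\le l\le k$.

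Put $\Sigma=\sum_{i<T}a^i$. The expected cost through time $T+k+1$ is at least
$$N\Bigl(a^k\Sigma-\gamma\bigl(1+b\Sigma/\sqrt h\bigr)\Bigr).$$
If $\gamma<a^k\min\{\sqrt h,\Sigma\}/(1+b)$, the bracket is positive. Some $\sigma$ gives at least the expected cost, and $N$ is arbitrary. Hence $J_*(0)=\infty$. ∎

### B.5 Proof of Corollary 2

If $a<1$, apply $u=0$. By (2.3), $p_j^\top x_{t+1}\le ap_j^\top x_t+\kappa\|w_t\|$. Summing gives $\Gamma(M)\le\kappa/(1-a)$.

For $a\ge1$, both upper bounds follow from Theorem 1 on letting $\nu\downarrow\log_2a$.

For the lower bounds, use Theorem 2 with $k=\lfloor\log_2M\rfloor$, so that $a^k\ge M^{\log_2a}/a$. A set of type $(\alpha,\beta,1)$ also has type $(\alpha,\beta,\kappa)$. Taking $T=h=2^k$ gives
$$\Gamma(M)\ge\frac{M^{1/2+\log_2a}}{\sqrt2\,a(1+b)}.$$

If $a>1$ and $m=\lceil M^q\rceil$, take $T=\lceil\log_aM\rceil+1$. For large $M$, let $h$ be the largest power of two not exceeding $\min\{M,(m-k)/T\}$. Then $Th+k\le m$, $\sum_{i<T}a^i\ge M\ge\sqrt h$, and $h=M^{\min\{q,1\}-o(1)}$. This gives the remaining lower bound. ∎
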